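# Redundant Constraints Can Trap a Feasible Direction Algorithm for Second-Order Cone Optimization at Nonstationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canelas, Carrasco and López proved that the accumulation points of their feasible direction algorithm for second-order cone programs are stationary when the constraints are nondegenerate. We show that nondegeneracy cannot be replaced by Slater's condition, even for a linear objective on the unit disc. Fix the parameters of the algorithm, including the bounds on its matrices and multipliers. Choose any nonstationary boundary point $p$ and any compact set of interior points whose objective values exceed that of $p$. We construct finitely many redundant linear inequalities that make every run from this set converge to $p$, whatever admissible updating rules are used. For the multiplier rule implemented by those authors, one suitably scaled redundant inequality suffices, from suitable initial data. If all constraints are linear inequalities, we prove stationarity without any constraint qualification provided that the multipliers converge, and show that arbitrarily small oscillations of the multipliers can destroy it.

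**Keywords:** feasible direction, second-order cone programming, nondegeneracy, redundant constraints, jamming.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g^j(x)\in\mathcal K^{m_j},\quad j=1,\dots,J, \tag{NSOCP}$$

with continuously differentiable data. Here $\mathcal K^1=\mathbb R_+$, and $\mathcal K^m=\{(z_1,\bar z):\|\bar z\|\le z_1\}$ for $m\ge2$.

Canelas, Carrasco and López [3] extended the feasible direction interior point algorithm (FDIPA) of Herskovits [6] to this problem. Their method deflects a Newton-like descent direction into the feasible set and then backtracks along it. They prove that its accumulation points are stationary if every point of a level set is nondegenerate. The analyses for nonlinear programming in [6, 10] likewise assume independent active gradients. A journal version of [3] appeared as [4]; all our statements refer to the algorithm as formulated in [3].

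Nondegeneracy is a property of the description of the feasible set, and one redundant constraint can destroy it. It is natural to ask whether the convergence theorem needs it, especially for affine constraints with a strictly feasible point. The linear systems of the algorithm remain nonsingular at such points. Moreover, nondegeneracy has been removed from the theory of affine scaling for linear programming, for step fractions up to $2/3$ [13].

We obtain three results.

1. For a linear objective on the unit disc, redundant linear inequalities can make any prescribed nonstationary boundary point $p$ the limit of the algorithm (Theorem 3.4). The inequalities depend on the parameters of the method, but they work for all admissible matrices and multipliers simultaneously. They also work for all starting points in a prescribed compact set of interior points with $f>f(p)$. The last restriction is unavoidable, because $f$ decreases strictly. All hypotheses of [3] hold, except nondegeneracy at the single point $p$.

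2. With identity matrices, and with the multiplier rule and parameter values of [3, Section 4], a scaled disc constraint and one redundant inequality suffice. The failure occurs on an open set of starting points, for a specified initial multiplier (Theorem 4.1).

3. If all constraints are linear inequalities, stationarity holds without a constraint qualification whenever the multipliers converge (Theorem 5.1). It can fail on a linear program in three variables as soon as the lower and upper bounds on the multipliers differ (Theorem 5.2).

Stationarity is understood with complementarity in the Jordan product; see Remark 2.1.

Jamming of constrained descent methods is a classical phenomenon [15]. Among interior methods, affine scaling can fail on a degenerate linear program with step fraction $0.999$ [7], and on nondegenerate semidefinite programs [8, 9]. Those methods have no deflection, which is the device that protects FDIPA from jamming. The example of Wächter and Biegler [14] is nonconvex and has infeasible iterates. The idea of repeating redundant inequalities comes from Deza, Nematollahi, Peyghami and Terlaky [5], who used it to bend the central path. Their path still ends at the solution, whereas here redundancy determines the limit.

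Section 2 recalls the algorithm. Section 3 contains the main construction, Section 4 treats the implemented rule, and Section 5 treats linear inequalities. Section 6 concludes.

## 2 Preliminaries

We write $\mathbf g=(g^1,\dots,g^J)$, $\mathcal K=\mathcal K^{m_1}\times\dots\times\mathcal K^{m_J}$ and $\Omega=\{x:\mathbf g(x)\in\mathcal K\}$. A point is *strictly feasible* if $\mathbf g(x)\in\operatorname{int}\mathcal K$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

### 2.1 Algebra preliminaries

We use the following standard facts [1]. For $z=(z_1,\bar z)$, put

$$\operatorname{Arw}(z)=\begin{pmatrix}z_1&\bar z^\top\\ \bar z&z_1I\end{pmatrix},\qquad z\circ z'=\operatorname{Arw}(z)z'.$$

The unit of this product is $e=(1,0)$. If $\bar z=\|\bar z\|\mathbf n$ with $\|\mathbf n\|=1$, the spectral vectors of $z$ are $u_1=\frac12(1,-\mathbf n)$ and $u_2=\frac12(1,\mathbf n)$. They are eigenvectors of $\operatorname{Arw}(z)$, with eigenvalues $z_1-\|\bar z\|$ and $z_1+\|\bar z\|$. On their orthogonal complement, $\operatorname{Arw}(z)$ is multiplication by $z_1$.

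Two vectors *operator commute* if their arrow matrices commute. For $m\ge2$ this means that both are combinations of one pair $u_1,u_2$. On $\mathcal K$, all these notions are applied blockwise.

**Definition 2.1.** A point $x\in\Omega$ is *stationary* if some $\mathbf y$, not necessarily in $\mathcal K$, satisfies

$$\nabla f(x)=\nabla\mathbf g(x)^\top\mathbf y,\qquad \mathbf g(x)\circ\mathbf y=0. \tag{2.1}$$

**Remark 2.1.** System (2.1) is the one linearized in [3], and the one obtained in the proof of [3, Theorem 3.11]. The definition in [3] displays the scalar equations $\langle g^j(x),y^j\rangle=0$, which are equivalent when $\mathbf y\in\mathcal K$. Without that sign condition the scalar form is too weak: it would make every point of a disc stationary for every objective.

### 2.2 The feasible direction algorithm

**Algorithm FDIPA-NSOCP [3].** Fix $\xi,\eta,\nu\in(0,1)$, $\varphi>0$ and a strictly feasible $x^0$. At $x=x^k$, with $A=\nabla\mathbf g(x)$, perform the following steps.

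**Step 1.** Choose $B=B^k$ and $\mathbf y=\mathbf y^k$, and solve

$$\begin{pmatrix}B&-A^\top\\ \operatorname{Arw}(\mathbf y)A&\operatorname{Arw}(\mathbf g(x))\end{pmatrix}
\begin{pmatrix}d_a&d_b\\ \mathbf y_a&\mathbf y_b\end{pmatrix}
=\begin{pmatrix}-\nabla f(x)&0\\0&\mathbf y\end{pmatrix}. \tag{2.2}$$

Stop if $d_a=0$. Otherwise put $d=d_a+\rho d_b$, where

$$\rho=\begin{cases}\min\left\{\varphi\|d_a\|^2,\ (1-\xi)\dfrac{-\nabla f^\top d_a}{\nabla f^\top d_b}\right\}&\text{if }\nabla f^\top d_b>0,\\[2mm] \varphi\|d_a\|^2&\text{otherwise.}\end{cases} \tag{2.3}$$

**Step 2.** Take the largest $t\in\{1,\nu,\nu^2,\dots\}$ for which $x+td$ is strictly feasible and $f(x+td)\le f(x)+\eta t\nabla f(x)^\top d$. Put $x^{k+1}=x+td$.

The choices in Step 1 are restricted by fixed bounds $0<\sigma_1\le\sigma_2$ and $0<c^I\le c^S$.

**Assumption 2.1.** The matrix $B^k$ is symmetric with $\sigma_1I\preceq B^k\preceq\sigma_2I$. The multiplier $\mathbf y^k$ operator commutes with $\mathbf g(x^k)$, and $c^Ie\preceq_{\mathcal K}\mathbf y^k\preceq_{\mathcal K}c^Se$.

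We call such choices *admissible*, and any sequence generated with them a *run*. The *parameters* are $\xi,\eta,\nu,\varphi,\sigma_1,\sigma_2,c^I,c^S$.

Theorem 3.11 of [3] asserts that runs starting in $\Omega_a=\{x\in\Omega:f(x)\le a\}$ have only stationary accumulation points, under the following hypotheses:

- $\Omega_a$ is compact, and its interior is nonempty and strictly feasible.
- The first derivatives of the data are Lipschitz continuous.
- Every $x\in\Omega_a$ is *nondegenerate* [2]: the range of $\nabla\mathbf g(x)$ and the lineality space of the tangent cone to $\mathcal K$ at $\mathbf g(x)$ span the whole space.

The next lemma needs none of these hypotheses.

**Lemma 2.2.** *Let $x$ be strictly feasible and let $B,\mathbf y$ be admissible. Put*

$$W=\operatorname{Arw}(\mathbf g(x))^{-1}\operatorname{Arw}(\mathbf y),\qquad H=B+A^\top WA,\qquad q=A^\top We.$$

*Then $H\succeq\sigma_1I$, and*

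$$d_a=-H^{-1}\nabla f,\qquad d_b=H^{-1}q,\qquad \mathbf y_a=-WAd_a. \tag{2.4}$$

*If $\nabla f(x)\ne0$, the iteration is well defined and*

$$\nabla f^\top d\le\xi\nabla f^\top d_a<0. \tag{2.5}$$

*If, in addition, $f$ and $\mathbf g$ are affine and $\bar t=\sup\{t':x+t'd\in\Omega\}$, then either $t=1<\bar t$ or $\nu\bar t\le t<\bar t$.*

*Proof.* The two arrow matrices are positive definite and commute, so $W$ is symmetric positive definite. Eliminating the multipliers from (2.2) gives (2.4), and (2.3) then gives (2.5). Backtracking terminates because $x$ is strictly feasible and $d$ is a descent direction. For affine data the decrease test always holds, and the feasibility test holds exactly when $t<\bar t$. □

## 3 Convergence to a prescribed nonstationary point

### 3.1 Redundant descriptions of the disc

Let $D\subset\mathbb R^2$ be the closed unit disc, and let $p\ne(0,\pm1)$ lie on its boundary. By reflection we may assume that $p=(\cos\theta_p,\sin\theta_p)$ with $|\theta_p|<\pi/2$. Consider

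$$\min x_2\quad\text{s.t.}\quad \mu_1(1,x)\in\mathcal K^3,\qquad \mu_j\ell_j(x)\ge0,\quad j=2,\dots,J, \tag{3.1}$$

where all $\mu_j>0$, and each $\ell_j$ is affine and positive on $D\setminus\{p\}$.

The feasible set is $D$, and its interior points are strictly feasible. Away from $p$ only the first constraint can be active, and it is nondegenerate. Thus all hypotheses of [3] hold with $\Omega_a=D$, except possibly nondegeneracy at $p$.

The point $p$ is not stationary. Indeed, $(1,p)\circ y^1=0$ forces $y^1$ to be a multiple of $(1,-p)$, and every $\ell_j$ active at $p$ has gradient parallel to $p$. Hence (2.1) would make $\nabla f=(0,1)$ parallel to $p$.

For an interior point write

$$x=r\mathbf n,\qquad \mathbf n=(\cos\theta,\sin\theta),\qquad \tau=(-\sin\theta,\cos\theta),$$

with $\theta\in(-\pi,\pi]$, and put

$$\Delta=1-r^2,\qquad \omega=\theta-\theta_p.$$

The components of a vector $z$ along $\mathbf n$ and $\tau$ are denoted by $z_{\mathbf n}$ and $z_\tau$.

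An admissible multiplier has first block $\beta_1u_1+\beta_2u_2$ and scalar blocks $y_j$, with all coefficients in $[c^I,c^S]$. At $x=0$ we choose $\mathbf n$ so that this representation holds. Put

$$\alpha_\pm=\frac12\left(\frac{\beta_1}{1-r}\pm\frac{\beta_2}{1+r}\right),\qquad\text{so that}\qquad \frac{c^I}{\Delta}\le\alpha_+\le\frac{c^S}{\Delta},\quad |\alpha_-|\le\alpha_+ .$$

Since $(0,z)=z_{\mathbf n}(u_2-u_1)+z_\tau(0,\tau)$ and $e=u_1+u_2$, we have

$$H=\mu_1\alpha_+\mathbf n\mathbf n^\top+R,\qquad q=-\alpha_-\mathbf n+q', \tag{3.2}$$

where

$$R=B+\mu_1\frac{\beta_1+\beta_2}{2}\tau\tau^\top+\sum_{j\ge2}\frac{\mu_jy_j}{\ell_j}\nabla\ell_j\nabla\ell_j^\top,\qquad q'=\sum_{j\ge2}\frac{y_j}{\ell_j}\nabla\ell_j .$$

It follows that

$$d_b=-\chi\mathbf n+H^{-1}(q'+\chi R\mathbf n),\qquad \chi=\frac{\alpha_-}{\mu_1\alpha_+}. \tag{3.3}$$

The scale factors $\mu_j$ enter $H$ but not $q$. Many copies of an inequality, each scaled down, can therefore make $d_b$ large while contributing little to $H$. If $d_b$ points uphill, (2.3) then makes $\rho$ small. This suppresses the inward term $-\rho\chi\mathbf n$ that should keep the iterates from jamming against the circle.

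### 3.2 A trapping region

For $\varepsilon>0$ and $0<\bar\omega<\pi/2-\theta_p$, define

$$Z(\varepsilon,\bar\omega)=\{x:\ 0<\omega\le\bar\omega,\ \ 0<\Delta\le\varepsilon^2\omega^2\}.$$

This is a thin region along the circle, with a cusp at $p$.

**Lemma 3.1.** *Consider a run on (3.1). Let $K>0$ and $(2K+8)\varepsilon\le\nu^2$.*

*(a) If an iterate $x\in Z(\varepsilon,\bar\omega)$ has a search direction satisfying*

$$d_\tau\le-2\varepsilon\omega,\qquad |d_{\mathbf n}|\le K\varepsilon^2\omega|d_\tau|, \tag{3.4}$$

*then the next iterate $x^+$ lies in $Z(\varepsilon,\bar\omega)$, and $\omega^+<\omega$.*

*(b) If the hypotheses of (a) hold at all sufficiently late iterations, the run converges to $p$.*

*Proof.* (a) Put $s=d_{\mathbf n}/|d_\tau|$ and $h=t|d_\tau|$. Then $x+td=(r+sh)\mathbf n-h\tau$, and

$$1-\|x+td\|^2=\Delta-2rsh-(1+s^2)h^2 .$$

Let $\bar h$ be the positive root of the right side. Since $2K\varepsilon\le1$,

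$$\bar h\le\sqrt\Delta+2|s|\le2\varepsilon\omega\le|d_\tau|.$$

Thus $\bar t\le1$. By Lemma 2.2, the accepted step has $h=\lambda\bar h$ with $\nu\le\lambda<1$. Consequently,

$$\Delta^+=(1-\lambda^2)\Delta-2rs\bar h\lambda(1-\lambda)\le(1-\nu^2+K\varepsilon)\varepsilon^2\omega^2\le(1-4\varepsilon)^2\varepsilon^2\omega^2 .$$

We have $\varepsilon\omega<\pi/8<0.4$. Hence $r>0.9$, $|s|<0.2$ and $h<0.8$, so $r+sh>1/2$. The angle $\omega-\omega^+$ has sine $h/\|x^+\|$ and tangent $h/(r+sh)$. Therefore

$$h\le\omega-\omega^+\le2h\le4\varepsilon\omega. \tag{3.5}$$

These inequalities give $0<\omega^+<\omega$ and $\Delta^+\le\varepsilon^2(\omega^+)^2$.

(b) By (3.5), the numbers $h_k$ are summable. Hence $\bar h_k\to0$ and $\Delta_k\to0$. It remains to show that $\omega_k\to0$.

Suppose otherwise. The iterates then stay away from $p$, so $R$ and $q'$ are bounded. Also $\alpha_+\to\infty$ and $\chi\to1/\mu_1$. For bounded $z$, the vector $H^{-1}z$ is bounded, and

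$$\mu_1\alpha_+\mathbf n^\top H^{-1}z=\mathbf n^\top(z-RH^{-1}z)$$

shows that its normal component tends to zero. By (2.4) and (3.3), the vectors $d_a,d_b$ are bounded, with

$$(d_a)_{\mathbf n}\to0,\qquad (d_b)_{\mathbf n}\to-1/\mu_1 .$$

The Cauchy–Schwarz inequality gives $-\nabla f^\top d_a\ge\cos^2\theta/(\tau^\top R\tau)$, which is bounded away from zero. Thus $\rho\asymp1$ by (2.3), and $\limsup s_k<0$. But the equation defining $\bar h$ gives $(1+s^2)\bar h\ge-2rs$. This contradicts $\bar h_k\to0$. □

### 3.3 The main construction

Let $C$ be a compact subset of $\{x:\|x\|<1,\ x_2>p_2\}$. Choose $\zeta\in(0,\pi/2)$ so small that, with

$$v=(\sin\zeta,\cos\zeta),\qquad w=(\cos\zeta,-\sin\zeta),\qquad \bar\omega=\pi/2-\zeta-\theta_p,$$

we have $\bar\omega>0$ and $v^\top x>v^\top p$ on $C$. Put $\ell_p(x)=1-p^\top x$. For $M\ge1$ and positive integers $N,L$, consider the following instance of (3.1):

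$$\begin{aligned}\min\quad&x_2\\ \text{s.t.}\quad&(1,x)\in\mathcal K^3,\\ &M(2+v^\top x)\ge0,\\ &\ell_p(x)/N\ge0&&(N\text{ copies}),\\ &(2+x_2)/L\ge0&&(L\text{ copies}).\end{aligned} \tag{3.6}$$

The first linear inequality steers the iterates in the direction $w$. The copies of the last one suppress the deflection until the iterates enter the trapping region. The copies of the tangent inequality keep them there.

**Lemma 3.2.** *For each $M$ there are $K,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $N\ge\varepsilon^{-2}$ and $L\ge1$, then (3.4) and $\|d_a\|\ge1/K$ hold at every $x\in Z(\varepsilon,\bar\omega)$, for all admissible $B,\mathbf y$.*

*Proof.* In this proof, implicit constants depend only on $M,p,\zeta$ and the parameters. We take $\varepsilon$ sufficiently small. On $Z(\varepsilon,\bar\omega)$,

$$\ell_p=1-r\cos\omega\asymp\omega^2,\qquad \sin\omega\asymp\omega,\qquad \cos\theta\asymp1 .$$

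Let $E$ be the matrix with columns $\omega\mathbf n$ and $\tau$. Then

$$E^\top\nabla\ell_p=(-\omega\cos\omega,\sin\omega),\qquad E^\top\nabla f=(\omega\sin\theta,\cos\theta). \tag{3.7}$$

Each group of copies has $\sum\mu_jy_j\le c^S$. Hence $\tilde R=E^\top RE$ is positive definite and $O(1)$, with $\tilde R_{22}\ge\sigma_1$. Moreover,

$$E^\top HE=\tilde R+\operatorname{diag}(\omega^2\alpha_+,0),\qquad \omega^2\alpha_+\ge c^I\varepsilon^{-2}.$$

Inverting this $2\times2$ matrix gives $(E^\top HE)^{-1}=\operatorname{diag}(0,1/\tilde R_{22})+O(\varepsilon^2)$. We obtain the implication

$$E^\top z=O(1),\ \ z_\tau\asymp1\quad\Longrightarrow\quad (H^{-1}z)_{\mathbf n}=O(\varepsilon^2\omega),\ \ (H^{-1}z)_\tau\asymp1. \tag{3.8}$$

By (3.7), it applies to $z=\nabla f$.

Put $T=N/\omega+L$. The vector $E^\top(q'+\chi R\mathbf n)$ has three contributions:

- The $N$ tangent inequalities contribute $O(N/\omega)$, with second component $\asymp N/\omega$.
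- The last $L$ inequalities contribute $O(L)$, with second component $\asymp L$.
- The remaining inequality and the term $\chi R\mathbf n$ contribute $O(1/\omega)=O(\varepsilon^2T)$.

Thus (3.8) also applies to $z=(q'+\chi R\mathbf n)/T$. In addition, $|\chi|/T\le\varepsilon^2\omega$. By (2.4) and (3.3), both $-d_a$ and $d_b/T$ have normal component $O(\varepsilon^2\omega)$ and tangential component $\asymp1$.

It follows that $-\nabla f^\top d_a\asymp1$ and $\nabla f^\top d_b\asymp T$. Rule (2.3) gives $\rho=O(1/T)$, so $d_{\mathbf n}=O(\varepsilon^2\omega)$. Finally, (2.5) gives

$$d_\tau\cos\theta=\nabla f^\top d-d_{\mathbf n}\sin\theta\le\xi\nabla f^\top d_a+O(\varepsilon^2).$$

Hence $d_\tau$ is bounded above by a negative constant. The assertions follow. □

**Lemma 3.3.** *There is $M\ge1$ such that, for every $\varepsilon\in(0,M^{-1/4}]$ and every $N$, one can choose $L$ so that every run on (3.6) starting in $C$ enters $Z(\varepsilon,\bar\omega)$.*

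*Proof.* Choose $\gamma\in(0,1/2)$ such that $\|x\|\le1-2\gamma$ and $v^\top(x-p)\ge3\gamma$ on $C$. Put

$$S=\{x:\ \|x\|<1,\ \ v^\top(x-p)\ge2\gamma,\ \ |v^\top x|\le1-\gamma\}.$$

A run from $C$ stays in $S$ as long as $v^\top x$ has changed by at most $\gamma$.

*Choice of $M$.* In this paragraph, implicit constants are independent of $M,\varepsilon,N,L$. On $S$ we have $\ell_p\ge\frac12\|x-p\|^2\ge2\gamma^2$. Therefore $R=\tilde Mvv^\top+O(1)$, with $\tilde M\asymp M$. The adjugate is linear on $2\times2$ matrices, and it sends $vv^\top$ to $ww^\top$ and $\mathbf n\mathbf n^\top$ to $\tau\tau^\top$. Thus

$$(\det H)\,d_a=\tilde M\sin\zeta\;w-\alpha_+\cos\theta\;\tau+O(1), \tag{3.9}$$

$$0<\det H=\alpha_+\tau^\top R\tau+\det R=O(M/\Delta).$$

Assume $M^{-1/2}\le\gamma$. If $x\in S$ and $\Delta<M^{-1/2}$, then

$$(w^\top x)^2=1-\Delta-(v^\top x)^2\ge\gamma^2. \tag{3.10}$$

Recall that $\alpha_+=O(1/\Delta)$ and $x^\top\tau=0$. By (3.9) and (3.10), there is $K_0\ge1$ such that, for all large $M$ and all $x\in S$,

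$$\begin{aligned}&|v^\top d_a|\le K_0M^{-1/2}\,w^\top d_a&&\text{if }\Delta\ge M^{-1/2},\\ &x^\top d_a\ge\Delta/K_0&&\text{if }\Delta<M^{-1/2}\text{ and }w^\top x>0.\end{aligned} \tag{3.11}$$

Define $\vartheta\in(0,1)$ by $\vartheta^2=\max\{1-\nu^2,\,1-\xi/K_0\}$. Fix $M$ so large that also

$$4K_0M^{-1/2}\le\gamma/2,\qquad M^{-1/4}/(1-\vartheta)\le\gamma/2. \tag{3.12}$$

*Choice of $L$.* Fix $\varepsilon$ and $N$, and let $S'=\{x\in S:\Delta\ge\varepsilon^2\gamma^2\}$. On $S'$, the matrices $H$ and $H^{-1}$ are bounded independently of $L$. Moreover, $q=\tilde L\nabla f+q''$, where $\tilde L\ge Lc^I/3$ and $q''$ is bounded independently of $L$. Hence

$$d_b=-\tilde Ld_a+H^{-1}q''.$$

For large $L$ we have $\nabla f^\top d_b>0$, and the second term of the minimum in (2.3) is the smaller one. As $L\to\infty$, we get $\rho\tilde L\to1-\xi$ and $d-\xi d_a\to0$, uniformly on $S'$ and over admissible choices. Since $\|d_a\|$ is bounded away from zero on $S'$, we can fix $L$ so that the same is true of $\|d\|$ and, by (3.11),

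$$\begin{aligned}&|v^\top d|\le2K_0M^{-1/2}\,w^\top d&&\text{if }\Delta\ge M^{-1/2},\\ &x^\top d\ge\xi\Delta/(2K_0)&&\text{if }\Delta<M^{-1/2}\text{ and }w^\top x>0\end{aligned} \tag{3.13}$$

hold on $S'$.

*Crossing the disc.* While $\Delta\ge M^{-1/2}$, the quantity $w^\top x$ increases, by at most $2$ in total. By (3.12) and (3.13), $v^\top x$ changes by at most $\gamma/2$, so the iterates stay in $S$.

Each such step has length at least $\min\{\|d\|,\nu(1-r)\}$, and $w^\top x$ increases by at least half that length. After finitely many steps the run therefore reaches a point $x'\in S$ with $\Delta<M^{-1/2}$.

If $w^\top x'\le0$, then $|w^\top x'|\le|w^\top x^0|$, and so $\|x'\|\le\|x^0\|+\gamma/2\le1-\gamma$. This contradicts $\Delta<\gamma$. By (3.10), we conclude that $w^\top x'\ge\gamma$.

*Approaching the circle.* Suppose that $x\in S'$, $w^\top x>0$ and $\Delta<M^{-1/2}$. Then $x^\top d>0$, and

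$$\Delta^+=\Delta-2t\,x^\top d-t^2\|d\|^2 .$$

The step has length at most $\sqrt\Delta$. If $t=1$, then $\Delta^+\le(1-\xi/K_0)\Delta$ by (3.13). Otherwise $t\ge\nu\bar t$, and $\Delta^+\le(1-\nu^2)\Delta$. In both cases $\Delta^+\le\vartheta^2\Delta$.

By (3.12), consecutive steps of this kind starting at $x'$ have total length at most $\gamma/2$. Hence the conditions $x\in S$ and $w^\top x>0$ persist up to and including the first iterate with $\Delta<\varepsilon^2\gamma^2$.

At that iterate, $\cos(\theta+\zeta)=w^\top\mathbf n>0$ and

$$\sin(\theta+\zeta)-\sin(\theta_p+\zeta)=v^\top(\mathbf n-p)\ge2\gamma-\Delta\ge\gamma .$$

Thus $\gamma\le\omega<\bar\omega$, and the iterate belongs to $Z(\varepsilon,\bar\omega)$. □

**Theorem 3.4.** *Fix any values of the parameters. Let $p\ne(0,\pm1)$ be a point of the unit circle, and let $C\subset\{x:\|x\|<1,\ x_2>p_2\}$ be compact. One can add finitely many redundant linear inequalities to*

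$$\min x_2\quad\text{s.t.}\quad(1,x)\in\mathcal K^3$$

*so that the following statements hold.*

*(a) Every interior point of the disc is strictly feasible, and every feasible point other than $p$ is nondegenerate.*

*(b) Every run starting in $C$ is infinite, converges to $p$, and satisfies $\inf_k\|d_a^k\|>0$.*

*(c) The point $p$ is not stationary.*

*Proof.* We use (3.6), for which (a) and (c) were checked in Section 3.1. Take $M$ from Lemma 3.3, and then $K,\varepsilon_0$ from Lemma 3.2. Choose

$$\varepsilon=\min\{\varepsilon_0,\ M^{-1/4},\ \nu^2/(2K+8)\},\qquad N\ge\varepsilon^{-2},$$

and finally take $L$ from Lemma 3.3.

By Lemma 2.2, a run never stops. By Lemma 3.3, it enters $Z(\varepsilon,\bar\omega)$. By Lemmas 3.1 and 3.2, it then stays there, has $\|d_a^k\|\ge1/K$, and converges to $p$. □

**Remark 3.5.** No run with $x_2^0\le p_2$ can converge to $p$, so the region from which $C$ is chosen cannot be enlarged. For $p=(1,0)$, the gradient at the limit is tangent to the boundary. For $p$ near $(0,-1)$, the set $C$ can cover all but an arbitrarily small part of the area of the disc.

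## 4 The implemented updating rule

The copies in (3.6) serve to defeat all admissible rules at once. For the rule of [3, Section 4.1], one inequality produces a local trap. That rule sets each cone block of $\mathbf y^{k+1}$ equal to

$$\sum_{i=1}^2\max\bigl\{c^I,\min\{c^S,2\langle y_a^k,u_i\rangle\}\bigr\}\,u_i, \tag{4.1}$$

where $u_1,u_2$ are the spectral vectors of the corresponding block of $\mathbf g(x^{k+1})$. For a scalar block, $y_a^k$ is projected onto $[c^I,c^S]$. The experiments in [3] use $\xi=\nu=0.7$, $c^I=10^{-9}$ and $c^S=10^9$, and include the choice $B^k=I$.

**Theorem 4.1.** *Let $\xi=\nu=0.7$ and $c^S\ge10^4c^I$, with $\eta,\varphi$ arbitrary. Apply the algorithm with $B^k=I$, rule (4.1) and $\mathbf y^0=(c^Ie,c^S)$ to*

$$\min x_2\quad\text{s.t.}\quad(1,x)/c^I\in\mathcal K^3,\qquad(1-x_1)/c^S\ge0 .$$

*For all starting points in a nonempty open set, the iterates converge to the nonstationary point $p=(1,0)$.*

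*Proof.* Put $\varepsilon=10^{-2}$, $K=5$ and $P=c^S/c^I$. Then $(2K+8)\varepsilon\le\nu^2$. Suppose that $x\in Z(\varepsilon,\bar\omega)$ and $\mathbf y=(c^Ie,c^S)$. We show that, for small $\bar\omega$, condition (3.4) holds and the update leaves $\mathbf y$ unchanged. The theorem then follows from Lemma 3.1 by induction.

Write $\delta=\Delta/\omega^2\in(0,\varepsilon^2]$ and $\kappa=2/(1+\delta)$. All asymptotic terms refer to $\omega\to0$ and are uniform in $\delta$. We have $\omega^2/\ell_p=\kappa+o(1)$. By (3.2) and (3.7),

$$E^\top HE=\begin{pmatrix}\delta^{-1}+\kappa&-\kappa\\-\kappa&2+\kappa\end{pmatrix}+o(1),$$

$$E^\top\nabla f=\binom01+o(1),\qquad \frac{\omega}{c^I}E^\top q=\binom{-r/\delta-P\kappa}{P\kappa}+o(1).$$

Multiply the first equation of each resulting linear system by $\delta$. The coefficients are then bounded, and the determinant is $\Gamma+o(1)$, where $\Gamma=2+\kappa+2\kappa\delta$. Solving gives

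$$-E^{-1}d_a=\frac1\Gamma\binom{\kappa\delta}{1+\kappa\delta}+o(1),\qquad \frac{\omega}{c^I}E^{-1}d_b=\frac1\Gamma\binom{-(2+\kappa+2P\kappa\delta)}{\kappa(P-1)}+o(1).$$

For small $\omega$, rule (2.3) therefore yields

$$\frac{\rho c^I}{\omega}=\frac{(1-\xi)(1+\kappa\delta)}{\kappa(P-1)}+o(1).$$

Consequently $d_\tau=-\xi(1+\kappa\delta)/\Gamma+o(1)$, and

$$\frac{|d_{\mathbf n}|}{\omega|d_\tau|}=\frac{\kappa\delta}{\xi(1+\kappa\delta)}+\frac{1-\xi}{\xi}\left(2\delta+\frac{2+3\delta}{P-1}\right)+o(1)\le4.6\,\varepsilon^2+o(1).$$

This proves (3.4).

By (2.4), the scalar block of $\mathbf y_a$ is $c^S\Theta$, where

$$\Theta=-\frac{\nabla\ell_p^\top d_a}{\ell_p}=\frac{\kappa/\Gamma+o(1)}{\omega}.$$

It exceeds $c^S$ for small $\omega$, so its update is $c^S$.

Let $(z_1,\bar z)$ be the cone block of $\mathbf y_a$. Equations (2.2) give

$$\bar z=c^I(\Theta p+d_a+\nabla f),\qquad z_1=-x^\top\bar z .$$

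Put $\mathbf n^+=x^+/\|x^+\|$. By Lemma 3.1(a), both $x$ and $\mathbf n^+$ equal $p+O(\omega)$, and $p^\top(\mathbf n^+-x)=O(\omega^2)$. The two numbers projected in (4.1) are thus

$$-(x+\mathbf n^+)^\top\bar z=-c^I(2\Theta+O(1)),\qquad (\mathbf n^+-x)^\top\bar z=c^IO(\omega).$$

Both are smaller than $c^I$ for small $\omega$. The updated cone block is again $c^Ie$. □

## 5 Problems with linear inequality constraints

For linear inequalities, no example can defeat all admissible rules, because constant multipliers always give stationary accumulation points.

We use the following theorem of Stewart [11] and Todd [12]: if $A$ has full column rank, then $\|(A^\top WA)^{-1}A^\top W\|$ is bounded over all positive definite diagonal matrices $W$.

**Theorem 5.1.** *Let $f$ be continuously differentiable, and let every $g^j$ be affine with $m_j=1$. If the multipliers $\mathbf y^k$ of an infinite run converge, then every accumulation point of the run is stationary.*

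*Proof.* Write $a_j=\nabla g^j$. Apply the quoted theorem to the restriction of $A$ to $(\ker A)^\perp$. At each iteration it provides a vector $h$, bounded independently of the iteration, with $A^\top WAh=q$. Then $H(d_b-h)=-Bh$, so $d_b$ is bounded along the run.

Suppose that an accumulation point $x^*$ is not stationary, and let $\mathcal I$ be its active set. There is a vector $z$ with $a_j^\top z=0$ for $j\in\mathcal I$ and $\nabla f(x^*)^\top z\ne0$. At iterates near $x^*$, the quantity $z^\top Hz$ is bounded. Hence

$$-\nabla f^\top d_a\ge\frac{(\nabla f^\top z)^2}{z^\top Hz}\ge\gamma$$

for some $\gamma>0$. At these iterates, $\rho\asymp1$, the direction $d$ is bounded, and $\nabla f^\top d\le-\xi\gamma$. Step 2 gives a constant $K$ such that

$$\|x^{k+1}-x^k\|\le K\bigl(f(x^k)-f(x^{k+1})\bigr)$$

whenever $x^k$ lies in a fixed ball around $x^*$.

Since $f(x^k)\downarrow f(x^*)$, summing this inequality from a late iterate close to $x^*$ shows that the run stays in the ball and converges to $x^*$. The decrease test also gives $t^k\to0$.

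If $\mathcal I$ is empty, all sufficiently small steps pass both tests of Step 2, uniformly in large $k$. This contradicts $t^k\to0$.

Otherwise, write $Hd=-\nabla f+\rho q$ as

$$\sum_j\frac{y_j(\rho-a_j^\top d)}{g^j(x^k)}\,a_j=\nabla f+Bd .$$

Take the inner product with $x^k-x^*$. For $j\in\mathcal I$ we have $a_j^\top(x^k-x^*)=g^j(x^k)$, and all remaining terms tend to zero. Thus

$$\sum_{j\in\mathcal I}y_j^k\,(\rho^k-a_j^\top d^k)\to0 .$$

Let $\mathbf y^*=\lim\mathbf y^k$. Since $d^k$ is bounded and $\rho^k\asymp1$, we obtain $\sum_{j\in\mathcal I}y_j^*a_j^\top d^k>0$ for all large $k$. The positive sequence $\sum_{j\in\mathcal I}y_j^*g^j(x^k)$ is therefore eventually increasing. It also tends to zero, which is impossible. □

The theorem covers every infinite run when $c^I=c^S$. The next result shows that this is the only case in which the bounds alone guarantee its conclusion.

**Theorem 5.2.** *Fix any parameters with $c^S>c^I$. For sufficiently large $M$, the linear program*

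$$\min x_3\quad\text{s.t.}\quad x_1\pm x_2\ge0,\quad M^2x_1\pm Mx_2\ge0,\quad 1-x_1\ge0,\quad 1+x_3\ge0$$

*has an admissible updating rule under which the algorithm converges to a nonstationary point from every starting point in a nonempty open set.*

*Proof.* Take $B^k=\sigma_1I$. In each of the two $\pm$ pairs, give the multiplier $c^S$ to the constraint with the smaller value, choosing the plus sign in a tie. Give $c^I$ to all other constraints.

Consider points with $|x_2|<x_1\le1/2$ and $|x_3|\le1/2$. By symmetry, assume $z=x_2/x_1\in(-1,0]$, and put $\Lambda=c^S/(1+z)$.

The third coordinate decouples in $H$. Hence $d_a=(0,0,-1/H_{33})$, with $H_{33}\asymp1$ and $(d_b)_3\asymp1$. It follows that $\rho\asymp1$ and $d_3=O(1)$.

Let $h_{ij}$ and $b_i$ be the entries of $x_1H$ and $x_1q$. With constants independent of $M$ and $x$,

$$h_{11}=\Lambda+(c^S+c^I)M^2+O(M),\qquad h_{12}=\Lambda+(c^S-c^I)M+O(1),\qquad h_{22}=\Lambda+O(1),$$

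$$b_1=\Lambda+O(1),\qquad b_2=\Lambda-\frac{c^I}{1-z}+O(1/M).$$

Since $\Lambda\ge c^S>c^I$, we have $b_2\asymp\Lambda$ for large $M$. The determinant $h_{11}h_{22}-h_{12}^2$ is positive and $O(M^2\Lambda)$. The numerators in Cramer's rule for $(d_b)_1$ and $(d_b)_2$ are

$$h_{22}b_1-h_{12}b_2=-(c^S-c^I)Mb_2+O(\Lambda),$$

$$h_{11}b_2-h_{12}b_1=(c^S+c^I)M^2b_2+O(M\Lambda).$$

Fix $M$ large. There are then $\gamma,\vartheta>0$ such that

$$d_2\ge\gamma,\qquad \vartheta\le-d_1/d_2\le1/2 .$$

Along $d$, the quantity $x_1+x_2$ increases and $x_1$ decreases. The second pair of constraints is implied by the first. For small $x_1$, the boundary is therefore reached at

$$\bar t=\frac{x_1-x_2}{d_2-d_1}\le\frac{2x_1}{\gamma}<1,$$

before $1+x_3$ can vanish. Lemma 2.2 gives $td_2\ge2\nu x_1/3$, and so

$$x_1^+\le(1-2\nu\vartheta/3)\,x_1,\qquad |x_3^+-x_3|=O(x_1).$$

Start with $|x_2^0|<x_1^0$, $|x_3^0|<1/4$ and $x_1^0$ sufficiently small. By induction, $x_1^k$ decreases geometrically and $x_3^k$ varies by less than $1/4$ in total. The run converges to a point $(0,0,x_3^*)$ with $|x_3^*|\le1/2$. All active gradients there have third component zero, so the limit is not stationary. □

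**Remark 5.3.** The line search of [6] has an additional test: a constraint whose component of $\mathbf y_a+\rho\mathbf y_b$ is negative may not move closer to its bound. For a linear inequality this component is $y_j(\rho-a_j^\top d)/g^j(x)$, so the test holds automatically. Theorems 5.1 and 5.2 therefore remain true with that test. We make no such claim for Theorems 3.4 and 4.1.

## 6 Concluding remarks

The convergence theorem of [3] does not extend from nondegeneracy to Slater's condition, and no choice of matrices and multipliers within Assumption 2.1 restores it. Degeneracy at one point of a disc, caused only by redundant linear inequalities, is enough to prescribe the limit of the algorithm. For linear inequalities alone, nondegeneracy can be dropped when the multipliers converge, but not when they merely stay in a short interval.

In the disc examples the descent direction $d_a$ stays bounded away from zero. The failure comes from using one scalar $\rho$ for all constraints: redundant constraints can exhaust the deflection permitted by (2.3) and leave too little for the curved one. A convergence theorem under Slater's condition must therefore change the deflection, the line search, or the bounds of Assumption 2.1.

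## References

[1] F. Alizadeh and D. Goldfarb. Second-order cone programming. *Math. Program.*, 95(1):3–51, 2003.

[2] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, New York, 2000.

[3] A. Canelas, M. Carrasco, and J. López. A feasible direction algorithm for nonlinear second-order cone optimization problems. Preprint 4511, Optimization Online, August 2014.

[4] A. Canelas, M. Carrasco, and J. López. A feasible direction algorithm for nonlinear second-order cone programs. *Optim. Methods Softw.*, 34(6):1322–1341, 2019.

[5] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optim. Methods Softw.*, 21(5):851–865, 2006.

[6] J. Herskovits. Feasible direction interior-point technique for nonlinear optimization. *J. Optim. Theory Appl.*, 99(1):121–146, 1998.

[7] W.F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.*, 7(1):34–46, 1997.

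[8] M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. *Math. Program.*, 83:393–406, 1998.

[9] M. Muramatsu and R.J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Math. Oper. Res.*, 24(1):149–175, 1999.

[10] E.R. Panier, A.L. Tits, and J.N. Herskovits. A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization. *SIAM J. Control Optim.*, 26(4):788–811, 1988.

[11] G.W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[12] M.J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38(6):1006–1018, 1990.

[13] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.*, 5(3):525–551, 1995.

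[14] A. Wächter and L.T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88(3):565–574, 2000.

[15] P. Wolfe. On the convergence of gradient methods under constraint. *IBM J. Res. Develop.*, 16(4):407–411, 1972.
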